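# The Decidability Frontier of Conflict Analysis for Timed Contracts with Dated Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A clause of a real-time contract may be triggered many times, and each occasion should keep its own deadline. We extend timed contract automata with such *dated* norms, whose windows open a fixed time after one clock reset and close a fixed time after another. Unboundedly many windows can then be pending. We study three problems: whether opposing norms can overlap, whether a violation can become unavoidable, and whether a party can enforce compliance. Windows come in four shapes, and for each of the 256 ways of allowing shapes for obligations and for prohibitions we determine which problems are decidable. Both conflict problems are undecidable exactly when prohibitions may replay a past interval after a fixed delay and obligations may replay a past interval or instant. Enforceability is undecidable exactly when such prohibitions are allowed, or when an obligation may open relative to a later reset and close relative to an earlier one. We assume dense, strictly increasing timestamps, resets to zero, and comparisons of clocks with natural constants. In the enforcement game, the complying party has unrestricted memory and has priority on ties.

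## 1 Introduction

Conflict analysis is well developed for contracts in discrete time [3, 4]. For dense time, Azzopardi and Pace [1] give a sound but incomplete analysis of timed contract automata [2], by turning persistent norms into ephemeral ones. They leave three directions open: a complete analysis, a lenient notion of conflict that disregards obligations which can still be met, and impossibility results.

With standard clock constraints, the first two can be handled by the region construction [5]. The reason is that a persistent norm reads the clocks of the automaton, so at most one copy of it is ever pending. This also limits what the norm can say. Suppose a seller must ship no earlier than two days after confirming an order, and no later than ten days after receiving it. A second order resets the clock, and so postpones the deadline of the first. To capture the clause, each activation must keep its own window. We call such norms *dated*. In dense time there is no bound on the number of pending windows, and regions no longer suffice.

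In this paper we pursue all three directions for automata with dated norms. A window runs from $s+\alpha$ to $s'+\beta$, where $s,s'$ are times of clock resets and $\alpha,\beta$ are constants. It has one of four shapes:

| Shape | Condition | Example |
|---|---|---|
| punctual | $s=s'$, $\alpha=\beta$ | exactly 7 days after the order |
| echo | $s<s'$, $\alpha=\beta$ | from 7 days after the order to 7 days after confirmation |
| straight | $s\le s'$, $\alpha\ne\beta$ | from 2 days after the order to 10 days after confirmation |
| crossed | $s>s'$ | from 2 days after confirmation to 10 days after the order |

Under the semantics of Sections 2 and 3, the shapes allowed determine decidability. Conflict analysis, strict or lenient, is undecidable precisely when echo prohibitions can be combined with punctual or echo obligations. Enforceability is undecidable precisely when echo prohibitions or crossed obligations are allowed. In particular, a window with two independent ends need not cause undecidability, and obligations and prohibitions behave differently.

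The closest decidability results concern automata in which each thread remembers a single instant [6, 7, 8]. With two clocks, the corresponding problems are undecidable in general [5]. Krishna et al. [10] obtain a decidable logic with several clocks by restricting to unilateral, non-punctual constraints. Dense-time synthesis is undecidable for weak fragments of metric temporal logic [11] and for winning conditions given by nondeterministic one-clock Büchi automata [12]. The lenient notion of conflict is a form of *rt-inconsistency* [13], which Jéron et al. [14] check in discrete time. None of these results covers our decidable cases, which allow punctual windows together with unboundedly many windows that each remember two instants.

Our main tool is a well-quasi-ordering of families of labelled intervals (Lemma 3). We combine it with several known ideas: stacking unit intervals into a word [9], computing a greatest fixed point one time unit at a time [8], meeting long windows with boundedly many events [16], and letting an opponent challenge the simulation of a channel [11].

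Section 2 presents the automata, and Section 3 the problems and the classification. Section 4 represents and orders the pending norms. Sections 5 and 6 give the algorithms, and Section 7 the impossibility results. A case study follows in Section 8, and Section 9 concludes. The longer proofs are in the appendix.

## 2 Background

We recall the model of [1, 2], with standard clock constraints. Let $\Sigma$ be a finite set of *events*, each an action or a failed attempt at an action by some party. A *trace* is a finite or infinite sequence of events with strictly increasing positive real timestamps. We also treat it as a set of pairs $(e,t)$.

A *clock predicate* is a Boolean combination of comparisons of single clocks with natural numbers. A *norm* is an obligation $O_\tau(e)$, a prohibition $F_\tau(e)$ or a permission $P_\tau(e)$, where $\tau$ is a clock predicate. A prohibition is violated by $e$, and a permission by a failed attempt at $e$. We call both *bans*, and say that they ban the event which violates them.

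**Definition 1.** A *timed contract automaton* is a tuple $\langle Q,q_0,\to,\mathit{pers},\mathit{eph}\rangle$. Here $Q$ is a finite set of states, $q_0$ is initial, and $\to$ is a finite deterministic set of transitions. Each transition carries an event, a clock predicate as guard, and a set of clocks to reset to zero. The global clock $\gamma$ is never reset. The maps $\mathit{pers}$ and $\mathit{eph}$ assign to each state finite sets of persistent and ephemeral norms.

**Dated norms:** We add a third map $\mathit{dat}$, assigning to each state a finite set of *dated norms*. The predicate of a dated norm has the form
$$x\rhd\alpha\ \wedge\ y\lhd\beta,\qquad \rhd\in\{>,\ge\},\quad \lhd\in\{<,\le\},$$
where the clocks $x$ and $y$ may coincide. When the norm is activated, its *anchors* $s$ and $s'$ are the times of the latest resets of $x$ and $y$. Time $0$ counts as a reset of every clock.

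A dated norm also carries one side condition: $s<s'$, $s=s'$ or $s>s'$. If this holds on activation, an *instance* is created. Its *window* is
$$\{t : t-s\rhd\alpha,\ \ t-s'\lhd\beta\},$$
and later resets do not change it. An unconditional clause is written using one norm for each order of the anchors that can arise. The side condition and the constants give each dated norm exactly one of the shapes of Section 1.

**Temporal semantics:** The automaton enters $q_0$ at time $0$. On an event, it takes the enabled transition if there is one, and otherwise stays where it is. It maintains sets $P$ and $E$ of pending norms, and a set of pending instances. On entering $q$, after any resets, it adds $\mathit{pers}(q)$ to $P$, replaces $E$ by $\mathit{eph}(q)$, and activates $\mathit{dat}(q)$.

**Deontic semantics:** A norm in $P\cup E$ is *in force* when its predicate holds, and a pending instance is in force during its window. Either has *lapsed* at time $t$ if, without further resets, it is in force at no time $\ge t$. Lapsed bans are discarded, and the lapse of a pending obligation is a violation. We check for lapses continuously, whereas [1] checks at the next event.

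An event $e$ is a violation if a ban on $e$ is in force. Otherwise it discharges all obligations on $e$ that are in force, and then the transition is taken.

A finite trace with timestamps at most $T$ is *compliant up to $T$* if no violation occurs at or before $T$. A trace is *compliant* if it has finitely many events in each bounded interval and no violation ever occurs.

## 3 Normative Conflicts

The first notion is that of [1]. The second formalises the lenient alternative suggested there.

**Definition 2.** An automaton has an *overlap conflict* if, for some $T$ and some trace compliant up to $T$, a prohibition of an event is in force at $T$ together with an obligation or permission for that event.

**Definition 3.** A *history* is a pair $(w,T)$, where $T>0$ and $w$ is a finite trace with timestamps below $T$ that is compliant up to $T$. An automaton has an *unavoidable conflict* if some history cannot be extended to a compliant trace by events at times $\ge T$.

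A party also needs to know whether it can comply whatever the others do. Fix a set of *controllable* events, belonging to the *party*. The remaining events belong to the *opponent*.

In each round of the game, the party either passes or proposes a controllable event at a time later than the last event. The opponent either accepts, or pre-empts with an event of its own. A pre-empting event must be later than the last event and strictly earlier than the proposed one, if any. An accepted pass ends the play.

**Definition 4.** The party *wins* a play if the trace is compliant, or if the trace has infinitely many events in bounded time of which only finitely many are controllable. The automaton is *enforceable* if the party has a winning strategy.

As in [15], neither player can win by stopping time. To ask about one party's duties alone, delete the other norms first.

A *vocabulary* is a pair $(V_O,V_B)$ of sets of shapes. An automaton is over this vocabulary if its dated obligations have shapes in $V_O$ and its dated bans have shapes in $V_B$. Persistent and ephemeral norms, the number of clocks and the constants are not restricted.

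**Theorem 1.** *Consider the automata over a vocabulary $(V_O,V_B)$.*

1. *The existence of an overlap conflict and the existence of an unavoidable conflict are both undecidable if $V_B$ contains echo and $V_O$ contains punctual or echo. Otherwise both are decidable.*
2. *Enforceability is undecidable if $V_B$ contains echo or $V_O$ contains crossed. Otherwise it is decidable.*

This is the conjunction of Theorems 2–5 below.

## 4 From Dated Norms to Finite Words

Fix an automaton and an integer $K\ge2$ larger than all its constants. A *slot* is an interval $(z-1,z]$ with $z$ an integer. We observe runs at the ends of slots, shifting time so that the present is $0$.

**Snapshots:** A *snapshot* consists of:

- a triple $(q,P,E)$;
- for each clock $x$, a finite set $R_x\subseteq[-K,0]$ of reset times, containing $-K$;
- for each dated norm $n$, a finite set $A_n\subseteq(-K,0]$ of creation times of pending instances.

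The anchors of $t\in A_n$ are the greatest elements not exceeding $t$ in the two relevant sets $R_x,R_y$. We require them to satisfy the side condition of $n$. The *core* of a snapshot is $(q,P,E)$ together with the times $\max R_x$.

A run without violation determines a snapshot at each integer time, with resets before $-K$ moved to $-K$. Nothing relevant is lost. Clock values of at least $K$ are indistinguishable, and an end of a window anchored at or before $-K$ lies in the past. In particular, every pending instance has its closing anchor after $-K$. It was therefore created after $-K$, and moving its other anchor preserves the side condition.

For an integer $1\le H\le K$, write $c\xrightarrow{f}_H d$ if $f$ is a finite trace on $(0,H]$ that is compliant from $c$ up to $H$ and leads to the snapshot $d$.

**Codes:** Consider a tuple of finite subsets of $D=(-K-1,2K]$. Take fractional parts in $(0,1]$. List those that occur, always including $1$, as $r_1<\dots<r_m=1$. The *code* of the tuple is the word whose $i$th letter records which sets have an element with fractional part $r_i$, and in which slots.

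Snapshots are such tuples, with finite data recorded by membership of $0$ in extra sets. So are finite traces in $D$, with one set per event. A relation is *regular* if membership depends only on the code and the codes of its members form a regular language.

A *retiming* is an increasing bijection $h$ of $\mathbb R$ with $h(0)=0$ and $h(t+1)=h(t)+1$. Two tuples have the same code exactly when a retiming maps one to the other. Regular relations are thus invariant under retiming.

**Lemma 1.** *Regular relations are effectively closed under Boolean operations and under quantification over finite subsets and elements of $D$. Their equality is decidable. The following are effectively regular, for $0\le T\le K$: the relations $\to_H$; the relation "$f$ is compliant from $c$ up to $T$"; and the relation "$f$ produces an overlap at $T$ from $c$".*

The proof is the stacking argument of [9]. It lets us compute images and preimages of regular sets of snapshots. The difficulty is to show that iterating them terminates.

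Say that $f$ *honours* $c$ if, for each dated obligation of $c$, it contains the required event within the window. Say that $f$ *respects* $c$ if none of its events is banned by an instance in $c$.

**Lemma 2.** *Suppose $c\xrightarrow{f}_K d$. Then $f$ honours and respects $c$. If $c'$ has the same core as $c$, and $f$ honours and respects $c'$, then $c'\xrightarrow{f}_K d$.*

*Proof.* Every window of a snapshot ends before $K$, which gives the first claim. The transitions taken, the persistent and ephemeral norms, and the new instances depend only on the core and on $f$. The instances of $c'$ cause no violation and are gone by time $K$. ∎

**Ordering intervals:** The usual subword order on codes can separate the two anchors of an instance, so we need a different order. Fix a finite set of labels. A *pattern* is a finite set of pairs $(\lambda,I)$, where $\lambda$ is a label and $I$ is a closed interval, possibly a point, inside one slot of $D$.

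**Lemma 3.** *For every infinite sequence $G_0,G_1,\dots$ of patterns there are $i<j$ and a retiming $h$ such that, for each $(\lambda,I)\in G_i$, some $(\lambda,I')\in G_j$ has $I'\subseteq h(I)$.*

The proof shows that one retiming can serve all the intervals at once, provided each left-to-right chain of intervals can be accommodated separately.

We apply the lemma to the intervals between anchors. Bringing the anchors closer together shrinks a window that is not crossed, which strengthens an obligation. It enlarges a crossed window, which strengthens a ban. Straight bans can be split into windows with a single anchor. Only crossed obligations and echo bans escape these observations.

**Lemma 4.** *Suppose there are no echo bans. For every infinite sequence $(c_k,f_k)$ of snapshots and finite traces on $(0,K]$, there are $i<j$ and a retiming $h$ such that:*

- *(a) $h(c_i)$ and $c_j$ have the same core;*
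- *(b) $h(f_i)\subseteq f_j$;*
- *(c) every trace that respects $c_j$ respects $h(c_i)$;*
- *(d) the window of each non-crossed dated obligation of $h(c_i)$ contains the window of a dated obligation of $c_j$ on the same event.*

When echo bans are present, we order the traces instead of the norms.

**Lemma 5.** *Suppose no dated obligation is punctual or echo. Let $(c_k,f_k)$ be an infinite sequence of snapshots and finite traces on $(0,K]$, where each $f_k$ honours $c_k$. Then there are $i<j$ and a retiming $h$ such that (a) and (b) hold and $h(f_i)$ honours $c_j$.*

The proof selects boundedly many events of each $f_k$ that already honour $c_k$.

## 5 Conflict Analysis

**Theorem 2.** *Both conflict problems are decidable (i) for automata without echo bans, and (ii) for automata without punctual or echo dated obligations.*

*Proof.* We first make unavoidable conflicts local, as in the non-Zenoness test of [19]. Call a history $(w,T)$ *stuck* if no finite set of events in $[T,T+1)$ extends it to a history $(w',T+1)$. A stuck history witnesses an unavoidable conflict. If no history is stuck, repeated extension turns every history into a compliant trace.

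For overlap conflicts, let $B_0$ be the set of snapshots from which an overlap can arise at some $T\in[0,1]$. For unavoidable conflicts, let it be the set of those from which a stuck history with $T\in(0,1]$ can arise. In both cases $B_0$ is effectively regular by Lemma 1, and a conflict exists exactly when $B_0$ is reachable by $\to_1$ from the initial snapshot.

(i) Let $S_k$ be the set of snapshots reachable in at most $k$ slots. We compute these regular sets until two successive ones are equal, and then intersect with $B_0$.

Suppose this never stops. For each $k$, choose $d_k\in S_{k+K}\setminus S_{k+K-1}$, and then $c_k\in S_k$ with $c_k\xrightarrow{f_k}_K d_k$. Take $i<j$ and $h$ from Lemma 4. The trace $f_j$ honours $h(c_i)$ by (b), and respects it by (c). By (a) and Lemma 2,
$$h(c_i)\xrightarrow{f_j}_K d_j .$$
Since $S_i$ is regular, it contains $h(c_i)$. Hence $d_j\in S_{i+K}\subseteq S_{j+K-1}$, a contradiction.

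(ii) Let $B_k$ be the set of snapshots that reach $B_0$ in at most $k$ slots. We compute these until two successive ones are equal, and then test the initial snapshot.

Suppose this never stops. Choose $c_k\in B_{k+K}\setminus B_{k+K-1}$, with $c_k\xrightarrow{f_k}_K d_k\in B_k$. Take $i<j$ and $h$ from Lemma 5. The trace $h(f_i)$ leads from $h(c_i)$ to $h(d_i)\in B_i$. It honours $c_j$, and it respects $c_j$ because it is contained in $f_j$. By Lemma 2 it also leads from $c_j$ to $h(d_i)$. Hence $c_j\in B_{i+K}\subseteq B_{j+K-1}$, a contradiction. ∎

## 6 Enforceability

We confine the game to a bounded interval $I$ by allowing events only in $I$. An *objective* is a set of finite traces on $I$. The party wins a finite play if its trace is in the objective. It wins an infinite play if only finitely many events are controllable.

**Lemma 6.** *Let $I$ be split into consecutive intervals $I_1,I_2$. The party wins on $I$ if and only if it wins on $I_1$ with the objective consisting of the traces after which it wins on $I_2$.*

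*Proof.* Given a winning strategy on $I$, treat proposals beyond $I_1$ as passes. When such a pass is accepted, begin $I_2$ with the outstanding proposal.

Conversely, follow the strategy for $I_1$. Whenever it passes, make the opening move of the strategy for $I_2$ associated with the current trace. If the opponent pre-empts within $I_1$, resume the first strategy. Otherwise continue with the second.

An infinite play either stays in $I_1$ or has only finitely many events there. Both constructions therefore preserve winning. ∎

For a set $X$ of snapshots, let $\mathit{CPre}(X)$ consist of those $c$ from which the party wins on $(0,1]$ with objective $\{f : c\xrightarrow{f}_1 d\text{ for some }d\in X\}$.

**Lemma 7.** *If $X$ is regular, then $\mathit{CPre}(X)$ is effectively regular.*

The proof splits the slot at the fractional parts occurring in $c$, and solves a finite game on each piece.

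**Theorem 3.** *Enforceability is decidable for automata with neither echo bans nor crossed obligations.*

*Proof.* Let $X_0$ be the set of all snapshots and let $X_{k+1}=\mathit{CPre}(X_k)$. These sets are effectively regular and decreasing.

After a violation the party cannot win, since the opponent may accept every further move. By Lemma 6, for $k\ge1$ the set $X_k$ therefore consists of the snapshots from which the party wins on $(0,k]$ with objective "compliant up to $k$".

Suppose there were a snapshot $c_k\in X_k\setminus X_{k+1}$ for every $k$. Apply Lemma 4 with empty traces. By (a), (c) and (d), any trace compliant from $c_j$ up to some time is compliant from $h(c_i)$ up to that time. As $c_j\in X_j\subseteq X_{i+1}$, the same strategy shows $h(c_i)\in X_{i+1}$. By regularity $c_i\in X_{i+1}$, a contradiction. So the computation reaches a set $X=\mathit{CPre}(X)$.

A winning strategy in the full game, with proposals after time $k$ treated as passes, wins on $(0,k]$. Thus if the automaton is enforceable, its initial snapshot is in $X$.

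Conversely, from a snapshot in $X$ the party uses in each slot a strategy leading back to $X$. When that strategy passes, the party proposes the first event that the strategies for later slots would propose if nothing further happened, and passes if there is none. If some slot receives infinitely many events, only finitely many are controllable. Otherwise every slot is completed without violation. The party wins in both cases. ∎

## 7 Impossibility Results

A *channel machine* is a complete deterministic finite automaton $\mathcal A$ over writes $!m$ and reads $?m$, where $m$ ranges over a finite set of messages. A word is *perfect* if the sequence of messages read equals the sequence written, and the $k$th read always follows the $k$th write. It is undecidable whether $\mathcal A$ accepts a perfect word [18]. By tagging messages alternately with $0$ and $1$, we may assume that successive writes in an accepted word carry different messages.

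**The skeleton:** Both reductions use one automaton. Its *main* states record the state of $\mathcal A$, the last message written $\sigma$, and the last message read $\rho$. Initially $\sigma=\rho=\#$, a fresh symbol.

- The event $!m$ is a *step* if $m\ne\sigma$. The event $?m$ is a step if $m\ne\rho$ and $\gamma>1$. Steps update the record. Other reads and writes have no transition.
- Let $t_1<t_2<\cdots$ be the times of the steps, and $t_0=0$. Two clocks are reset alternately. After step $i$, we call the one reset at $t_i$ *new* and the one reset at $t_{i-1}$ *old*.
- An event that would be a step, but has $\mathit{new}>1$, leads instead to a sink without norms.
- If the state of $\mathcal A$ is accepting and $\mathit{new}>1$, the event *stop* resets a clock $z$ and leads to a sink *bad*. Its ephemeral norms are $O_{z\le1}(b)$ and $F_{\mathit{true}}(b)$.

States also remember the finite information about the latest step needed to attach the dated norms described below.

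A perfect accepted word can be played *on schedule*, with each read exactly one time unit after its write. Place each read at that due time. Place each write less than one unit after the previous step, and before all outstanding due times. After step $i$ the outstanding due times lie in $(t_i,t_i+1]$, so this is always possible.

**Theorem 4.** *Both conflict problems are undecidable when the dated norms are echo prohibitions and punctual obligations. They are also undecidable when the dated norms are echo prohibitions and echo obligations.*

In the proof, the obligations prevent messages from being lost, and the prohibitions prevent them from being invented.

**Theorem 5.** *Enforceability is undecidable when all dated norms are echo prohibitions. It is also undecidable when all dated norms are crossed obligations.*

Here the party performs the reads. The opponent may challenge it at a time $u$, and either kind of norm can test which message was the last one written before $u-1$.

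## 8 Case Study

A buyer $B$ places orders and a seller $S$ confirms them. A new order may follow any confirmation. Clock $x$ is reset by an order and clock $y$ by a confirmation. Each confirmation activates two clauses:

1. $B$ must pay between two days after the order and ten days after confirmation: $O_{x\ge2\wedge y\le10}(B{:}\mathit{pay})$.
2. $S$ must ship between two days after confirmation and ten days after the order: $O_{y\ge2\wedge x\le10}(S{:}\mathit{ship})$.

In addition, $B$ may call an audit, which activates a persistent prohibition on shipping for nine days.

Suppose orders arrive on days 0 and 5 and are confirmed on days 1 and 6, and an audit is called on day 2. Read as dated, clause 2 creates the windows $[3,10]$ and $[8,15]$. On day 7 nothing has been violated, but the first window cannot be met, so there is an unavoidable conflict. Read as persistent, the clause has only the window $[8,15]$ by then, and shipping on day 12 satisfies it. The persistent reading hides the problem with this history.

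Clause 1 is straight and clause 2 is crossed. Theorem 2 decides both kinds of conflict for every contract whose dated norms have these two forms. Theorem 3 decides enforceability when they all have the first form. By Theorem 5, no algorithm does so for all contracts using the second form, although the two clauses differ only in which event each end of the window refers to.

## 9 Conclusions

For every vocabulary of dated norms, we have determined whether overlap conflicts, unavoidable conflicts and enforceability are decidable. The criteria can be checked on the syntax of the contract.

We have not determined the complexity of the decidable cases. Nor do we treat games in which a party is excused by an earlier breach of the opponent's dated norms. There, additional instances can help the party, so the monotonicity used in Theorem 3 is lost.

## References

1. S. Azzopardi, G. J. Pace. Sound conflict analysis for timed contract automata. arXiv, October 2024.
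2. S. Chircop, G. J. Pace, G. Schneider. An automata-based formalism for normative documents with real-time. JURIX 2022.
3. S. Azzopardi, G. J. Pace, F. Schapachnik, G. Schneider. Contract automata. *Artificial Intelligence and Law* 24, 2016.
4. S. Fenech, G. J. Pace, G. Schneider. Automatic conflict detection on contracts. ICTAC 2009.
5. R. Alur, D. Dill. A theory of timed automata. *Theoretical Computer Science* 126, 1994.
6. J. Ouaknine, J. Worrell. On the language inclusion problem for timed automata: closing a decidability gap. LICS 2004.
7. S. Lasota, I. Walukiewicz. Alternating timed automata. *ACM Transactions on Computational Logic* 9, 2008.
8. J. Ouaknine, J. Worrell. Safety metric temporal logic is fully decidable. TACAS 2006.
9. J. Ouaknine, A. Rabinovich, J. Worrell. Time-bounded verification. CONCUR 2009.
10. S. N. Krishna, K. Madnani, R. Majumdar, P. Pandya. Satisfiability checking of multi-variable TPTL with unilateral intervals is PSPACE-complete. CONCUR 2023.
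11. T. Brihaye, M. Estiévenart, G. Geeraerts, H.-M. Ho, B. Monmege, N. Sznajder. Real-time synthesis is hard! arXiv:1606.07124, 2016.
12. S. Lasota, M. Lehaut, J. Parreaux, R. Piórkowski. One-clock synthesis problems. arXiv:2601.04902, 2026.
13. A. Post, J. Hoenicke, A. Podelski. rt-inconsistency: a new property for real-time requirements. FASE 2011.
14. T. Jéron, N. Markey, D. Mentré, R. Noguchi, O. Sankur. Incremental methods for checking real-time consistency. arXiv:2007.01014, 2020.
15. L. de Alfaro, M. Faella, T. A. Henzinger, R. Majumdar, M. Stoelinga. The element of surprise in timed games. CONCUR 2003.
16. R. Alur, T. Feder, T. A. Henzinger. The benefits of relaxing punctuality. *Journal of the ACM* 43, 1996.
17. G. Higman. Ordering by divisibility in abstract algebras. *Proceedings of the London Mathematical Society* (3) 2, 1952.
18. D. Brand, P. Zafiropulo. On communicating finite-state machines. *Journal of the ACM* 30, 1983.
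19. T. A. Henzinger, X. Nicollin, J. Sifakis, S. Yovine. Symbolic model checking for real-time systems. *Information and Computation* 111, 1994.

## A Proofs

### Proof of Lemma 1

Boolean operations and equality are those of regular languages. Dropping a set from a tuple projects each letter of the code, and erases the letters other than the last that become empty. This operation and its inverse preserve regularity. It implements existential quantification, because tuples with equal codes differ by a retiming, which transports the witness. Elements are treated as singletons.

Inclusion, being a singleton, $u<v$, $v=u+1$ and $u=0$ are regular. Hence so is every relation definable from these in weak monadic second-order logic over $D$.

To define a run from $c$ on $f$, quantify over sets recording, at each event, the resulting triple $(q,P,E)$, the clocks reset and the instances created. The following conditions are then first-order.

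- The comparison $x\sim k$ holds at $t$ when $t\sim s+k$, where $s$ is the latest reset of $x$.
- An instance is named by its norm and its creation time. Its anchors are the latest resets up to that time, and they define its window.
- A dated obligation has been discharged when its event has occurred in the window after its creation.
- A lapse at $t\le K$ is tested by quantifying over $[t,2K]$. Without further resets, no predicate changes its value after $2K$.

With these, we can state that successive records follow the semantics, that no violation occurs up to $T$, and that opposing norms are in force at $T$. The snapshot at time $H$ is obtained by selecting the pending norms and instances, shifting by $H$ and truncating at $-K$. All of these are definable. ∎

### Proof of Lemma 3

Translate each interval into $(0,1]$, and add its original slot to its label. Add to each pattern the points $0$ and $1$, with two fresh labels. Let $\Lambda$ be the resulting label set. It suffices to find $i<j$ and an increasing bijection $h$ of $\mathbb R$ with the required property for the translated patterns. Such an $h$ fixes $0$ and $1$, and its restriction to $[0,1]$ extends to a retiming.

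*Words that fit a pattern.* A point $p$ *carries* $\lambda$ in $G$ if $(\lambda,[p,p])\in G$. For the letters of the alphabet $\Gamma=\{<\}\sqcup\Lambda\sqcup2^\Lambda$, define relations on pairs of reals $u\le v$:

- $u\xrightarrow{<}v$ if $u<v$;
- $u\xrightarrow{\lambda}v$ if $[u,v]$ contains an interval of $G$ labelled $\lambda$;
- $u\xrightarrow{A}v$, for $A\subseteq\Lambda$, if some point of $[u,v]$ carries every label of $A$ in $G$.

Each relation is preserved by decreasing $u$ or increasing $v$. A word over $\Gamma$ *fits* $G$ if it labels a path of these relations. It follows that every (scattered) subword of a fitting word fits.

For an endpoint $p$ of an interval of $G$, let $A_p$ be the set of labels it carries. A *chain word* of $G$ ending at $p_r$ is a word
$$A_{p_0}\,a_1\,A_{p_1}\cdots a_r\,A_{p_r}\qquad(r\ge0),$$
where $p_0<\dots<p_r$ are endpoints, and each $a_l$ is either $<$ or a label of the interval $[p_{l-1},p_l]$ in $G$. There are finitely many chain words, and each fits $G$.

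Higman's lemma [17] says that finite sequences over a well-quasi-order are well-quasi-ordered by embedding. Apply it to words over $\Gamma$, and again to finite lists of words. We obtain $i<j$ such that each chain word of $G_i$ is a subword of a chain word of $G_j$. So every chain word of $G_i$ fits $G_j$.

*Constructing $h$.* From now on, arrows refer to $G_j$, while endpoints, chain words and the sets $A_p$ refer to $G_i$. Let $U(w)$ be the set of final points of paths labelled $w$. It is an upward-closed subset of $\mathbb R$, and such sets are linearly ordered by inclusion. For each endpoint $p$, choose a chain word $w_p$ ending at $p$ with $U(w_p)$ smallest. This set is non-empty.

We choose $h(p)\in U(w_p)$ for the endpoints $p$ from right to left. Consider a pair $(a,p')$, where $p'>p$ is an endpoint and $a$ is $<$ or a label of $[p,p']$ in $G_i$. The word $w_p\,a\,A_{p'}$ is a chain word ending at $p'$. Therefore
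$$h(p')\in U(w_{p'})\subseteq U(w_p\,a\,A_{p'})\subseteq U(w_p\,a).$$
So some element of $U(w_p)$ has an $a$-arrow to $h(p')$. Choose one for each of the finitely many pairs $(a,p')$, and let $u$ be the least of them. For the last endpoint, let $u$ be any element of $U(w_p)$.

Write $w_p=w'A_p$. Since $u\in U(w'A_p)$ and $U(w')$ is upward closed, some $v\le u$ in $U(w')$ carries all of $A_p$ in $G_j$. Then $v\in U(w_p)$, and we set $h(p)=v$.

Now $h(p)$ carries all of $A_p$, which deals with the point intervals at $p$. Also $h(p)\xrightarrow{a}h(p')$ for every pair $(a,p')$. For $a\in\Lambda$ this deals with the other intervals, and for the letter $<$ it shows that $h$ is strictly increasing. Extend $h$ piecewise linearly to $\mathbb R$. ∎

### Proof of Lemma 4

Pass to a subsequence on which $(q,P,E)$ is constant. Call an instance *short* if its anchors lie in the same slot, and *long* otherwise.

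Consider the long instances of a norm $n$ whose earlier anchor lies in slot $z$. The side condition determines which clock $x$ supplies that anchor. The anchor is the last element of $R_x$ in slot $z$, because the instance was created in a later slot. These windows therefore share one end, and are nested. Their *representative* is an instance with the smallest window if $n$ is an obligation, and the largest if $n$ is a ban.

Associate with $(c_k,f_k)$ the pattern containing:

1. the point $\max R_x$, labelled $x$, for each clock $x$;
2. the point $t$, labelled $e$, for each $(e,t)\in f_k$;
3. the two anchors of each representative, as points labelled $(n,z,\mathit{open})$ and $(n,z,\mathit{close})$;
4. both anchors of each short instance of a straight ban $n$, as points labelled $n$;
5. the closed interval between the anchors of every other short instance, labelled by its norm.

Take $i<j$ and $h$ from Lemma 3. Items 1 and 2 give (a) and (b). Each label of item 3 occurs at most once in a pattern, so $h$ maps every representative of $c_i$ to an instance of the same norm in $c_j$. This gives (c) and (d) for long instances.

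Now take a short instance of $n$ in $h(c_i)$, with opening anchor $s$ and closing anchor $s'$.

*A non-crossed obligation.* Here $s\le s'$. By item 5, $c_j$ has an instance of $n$ with opening and closing anchors $r,r'$ such that $s\le r\le r'\le s'$. Its window is contained in the given one.

*A punctual or crossed ban.* Here $s'\le s$. By item 5, $c_j$ has an instance of $n$ with $s'\le r'\le r\le s$. Its window contains the given one.

*A straight ban.* Here $0\le s'-s<1$. If $\alpha>\beta$, the window is empty. If $\alpha<\beta$, write $W(u)$ for the window with the bounds of $n$ and both anchors at $u$. Since $s'+\alpha<s+\beta$, the given window is $W(s)\cup W(s')$. By item 4, each $u\in\{s,s'\}$ is an anchor of a short instance of $n$ in $c_j$. By the same decomposition, the window of that instance contains $W(u)$.

There are no echo bans, so all cases are covered. ∎

### Proof of Lemma 5

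Let $N$ be the number of dated norms. We first show that if $f$ honours $c$, then so does a subset of $f$ with at most $8K|\Sigma|+2KN$ events. All the obligation windows of $c$ are non-empty, since $f$ meets them.

Suppose the anchors of an obligation are at most $1/2$ apart. It is straight or crossed, so non-emptiness forces $\beta\ge\alpha+1$. The window then has length at least $1/2$. Select the first and last occurrence of each event in each quarter $(l/4,(l+1)/4]\subseteq(0,K]$. A window of length at least $1/2$ containing an occurrence at $t$ contains $(t-1/4,t]$ or $[t,t+1/4)$. It therefore contains a selected occurrence of the same event.

Suppose instead that the anchors are more than $1/2$ apart. The earlier anchor is then an element $s<-1/2$ of some $R_x$, with no element of $R_x$ in $(s,s+1/2]$. For each norm there are at most $2K$ such anchors. Windows with the same norm and the same earlier anchor are nested, so one event meets them all. This proves the bound.

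Select such a subset of each $f_k$ and number its events. Pass to a subsequence on which its size and $(q,P,E)$ are constant. Form patterns from items 1 and 2 of the previous proof, together with a point labelled $(l,e)$ at the time of the $l$th selected event $e$.

Lemma 3 gives (a) and (b). It also shows that $h$ maps the selected events of $f_i$ onto those of $f_j$. Hence $h(f_i)$ honours $c_j$. ∎

### Proof of Lemma 7

By Lemma 1, there is a deterministic automaton $(Y,y_0,\delta,Y_f)$ for the codes of the pairs $(c,f)$ with $c\xrightarrow{f}_1 d$ for some $d\in X$. Let $c$ have code $a_1\cdots a_m$, with fractional parts $r_1<\dots<r_m=1$.

The code of $(c,f)$ is obtained as follows. An event $e$ at $r_i$ changes the letter $a_i$ to a letter that we write $a_i{+}e$. An event $e$ at any other time inserts a letter that we write $e$.

Split $(0,1]$ into the pieces $(0,r_1),\{r_1\},(r_1,r_2),\dots,\{r_m\}$. For $Z\subseteq Y$, we compute the states from which the party wins on one piece with the objective of ending in $Z$.

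On a point with letter $a$, a proposal cannot be pre-empted. The winning set $\mathit{Point}_a(Z)$ consists of the states $y$ satisfying one of two conditions:

- $\delta(y,a{+}e)\in Z$ for some controllable $e$;
- $\delta(y,a)\in Z$, and $\delta(y,a{+}e)\in Z$ for every uncontrollable $e$.

On an open interval, there is always room for a further proposal, and for a pre-emption before it. Consider the following finite game on $Y$. The party proposes a controllable event or passes. The opponent accepts or substitutes an uncontrollable event, and the resulting event acts by $\delta$. An accepted pass wins if the state is in $Z$. An infinite play wins if only finitely many proposals are accepted.

This is a finite co-Büchi game, so it is determined and its winning set $\mathit{Gap}(Z)$ is computable. A winning strategy for either player transfers to the interval by choosing any legal timestamps. So $\mathit{Gap}(Z)$ is the winning set on every open piece.

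By Lemma 6, $c\in\mathit{CPre}(X)$ if and only if
$$y_0\in(\mathit{Gap}\circ\mathit{Point}_{a_1}\circ\cdots\circ\mathit{Gap}\circ\mathit{Point}_{a_m})(Y_f).$$
An automaton with state set $2^Y$ tests this by reading the code from right to left. ∎

### Proof of Theorem 4

Let $J_i=(t_{i-1}+1,\,t_i+1]$. This is the echo window $\mathit{old}>1\wedge\mathit{new}\le1$ at step $i$. Add the following dated norms to the skeleton.

- If step $i$ is a read, it prohibits every read during $J_i$.
- If step $i$ is $!m$, it prohibits every read other than $?m$ during $J_i$. It also obliges $?m$, at $t_i+1$ in the punctual version and during $J_i$ in the echo version.

*Conflicts arise only in bad.* The intervals $J_i$ are disjoint, so there is no overlap outside *bad*. From any history outside *bad*, perform each pending obligation at the right end of its $J_i$, and nothing else. Reads create no obligations, and create prohibitions only on later intervals. This continuation is compliant.

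If *bad* is entered without violation, no dated obligation is pending, because *stop* comes after every $J_i$. The two norms of *bad* then give a conflict of both kinds. It remains to show that *bad* can be entered without violation exactly when $\mathcal A$ accepts a perfect word.

If it accepts one, play that word on schedule, wait more than one unit, and perform *stop*.

Conversely, suppose *bad* is entered without violation after $n$ steps. Since $t_i\le t_{i-1}+1$, the norms for $J_i$ are created before $J_i$ begins. If step $k$ is a read, its time lies in
$$(1,\,t_{k-1}+1]=J_1\cup\dots\cup J_{k-1}.$$
If step $i$ is a read, $J_i$ contains no read. If step $i$ is $!m$, then $J_i$ contains at least one $?m$ and no other read.

By induction over the writes, at the start of such a $J_i$ the value of $\rho$ is the previously written message, or $\#$. This differs from $m$. The first $?m$ in $J_i$ is therefore a step, and any later ones are not. So the read steps match the write steps bijectively and in order, each after its write. The $n$ steps form a perfect word, and $\mathcal A$ accepts it. ∎

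### Proof of Theorem 5

For each $m$ that is a message or $\#$, add events $b_m$ and $\mathit{check}_m$ to the skeleton. The party controls the reads, $b$ and the $b_m$. The opponent controls the writes, *stop* and the checks.

From a main state with $\rho\ne m$ and $\mathit{new}\le2$, the event $\mathit{check}_m$ leads to a sink described below. It counts as a final step for the purposes of numbering, resets and dated norms.

Let $\sigma(t)$ and $\rho(t)$ be the last messages written and read by steps strictly before $t$, or $\#$ if there is none. On $(t_{i-1},t_i]$ the function $\sigma$ has a constant value $\sigma_i$. There are two versions.

- *Echo version.* Step $i$ prohibits $b_{\sigma_i}$ during $(t_{i-1}+2,\,t_i+2]$. The sink of $\mathit{check}_m$ has the ephemeral norm $O_{\mathit{new}=1}(b_m)$.
- *Crossed version.* Step $i$ obliges $b_{\sigma_i}$ during $W_i=(t_i+3,\,t_{i-1}+6]$, which has length at least $1$. The sink of $\mathit{check}_m$ has the ephemeral norm $F_{2<\mathit{new}<5}(b_m)$.

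For a check at time $u$,
$$u+1\in(t_{i-1}+2,\,t_i+2]\iff u-1\in(t_{i-1},t_i]\iff W_i\subseteq(u+2,\,u+5).\tag{$*$}$$
In both versions, $\mathit{check}_m$ therefore makes a violation inevitable if $u>1$ and $\sigma(u-1)=m$. We show that the automaton is enforceable exactly when $\mathcal A$ accepts no perfect word.

*Suppose no perfect word is accepted.* While in the main states, the party performs $?m$ exactly one unit after each write step $!m$, and no other reads. Each of these reads is a step. In the crossed version it also performs every $b_m$ once in each interval $(l/3,(l+1)/3)$, forever. It avoids the due times of reads, which are known at the start of that interval. Every $W_i$ contains such an interval.

The state *bad* is never entered, since at that point the steps would form a perfect accepted word. Moreover, $\rho(u)=\sigma(u-1)$ holds throughout the main states. So if $\mathit{check}_m$ is taken at $u$, then $m\ne\sigma(u-1)$.

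In the echo version, the party then performs $b_m$ at $u+1$, which is not prohibited by $(*)$. In the crossed version, it omits $b_m$ during $(u+2,u+5)$ and performs it at $u+2$ and $u+5$, keeping its other events off those instants. By $(*)$, no window for $b_m$ lies inside the prohibited interval. Each such window thus avoids the interval or contains one of its ends, and is met.

Finally, suppose the timestamps converge to some $T$. The party's reads answer writes before $T-1$, of which there are finitely many. It also performs only finitely many $b_m$. The strategy is therefore winning.

*Suppose a perfect word is accepted.* The opponent follows it on schedule. When the next letter is a write, it pre-empts with that write at a suitably early time.

Otherwise, let $\theta$ be the due time of the next read or, if the word is finished, the time one unit after the last step. The opponent accepts proposals at times up to $\theta$ until one of the following happens. If none ever happens, the party has performed infinitely many events in bounded time, and loses.

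1. The scheduled read occurs at $\theta$. The simulation continues.
2. Any other read step occurs, at a time $t\le\theta$. Call this a deviation at $t$.
3. The party passes or proposes a time after $\theta$. If the word is finished, the opponent pre-empts with *stop* just after $\theta$, entering *bad*. Otherwise, call this a deviation at $t=\theta$.

The norm-free sink is not entered, because $\theta$ is at most one unit after the last step.

At a deviation we have $t>1$, and $\rho(u)\ne\sigma(u-1)$ for all $u$ slightly greater than $t$. Indeed, the two agreed up to $t$, and at $t$ either just one of them changes or they change to different messages. The opponent pre-empts at such a time $u$, with $\mathit{new}\le2$, using $\mathit{check}_m$ for $m=\sigma(u-1)$.

After this check, or after *stop*, a violation is inevitable. The opponent accepts every further move, and the party loses. ∎
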